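\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\d{\mathrm d}
\def\1{{\bf 1}}
\def\lip{{\rm Lip}}
\newcommand{\F}{{\cal F}}
\newcommand{\M}{{\cal M}}
\newcommand{\ii}{\mathrm i}
\newcommand{\noi}{\noindent}

\begin{document}

\title{The critical decay exponent for the empirical process of a nonlinear ARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We consider the model $r_t=\zeta_tQ(a+X_t)$, $X_t=\sum_{j\ge1}b_jr_{t-j}$, of Doukhan, Grublyt\.e and Surgailis, with Lipschitz $Q$ and $b_j=O(j^{-\gamma})$. They proved the empirical central limit theorem for $\gamma>5$, assuming an $L^1$ contraction condition and bounded marginal densities. We show that under their $L^p$ contraction condition, $p\ge1$, and bounded marginal densities, the critical exponent is
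$$
\gamma_p=\frac1{\min(p,2)}+\frac{p+1}{2p}.
$$
The theorem holds for all such models if $\gamma>\gamma_p$. For each $\gamma\in(1/\min(p,2),\gamma_p)$ we construct a model for which it fails, and we find the exact worst-case exponent of the Kolmogorov--Smirnov distance, attained along a subsequence of sample sizes. For $p=2$ the critical exponent is $5/4$. Thus the normalized Kolmogorov--Smirnov statistic can be unbounded in probability although the $b_j$ are summable and every Lipschitz function of $r_t$ obeys Donsker's invariance principle. In our examples $Q$ is positive but not bounded away from zero.
\end{quote}

\section{Introduction}

A large family of conditionally heteroscedastic time series is obtained by passing a linear filter of past returns through a nonlinear function:
\begin{equation}\label{model}
r_t=\zeta_tQ(a+X_t),\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j},\qquad t\in\Z.
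\end{equation}
Here $\{\zeta_t\}$ is an i.i.d.\ sequence and $Q$ is Lipschitz. The family was studied by Doukhan, Grublyt\.e and Surgailis \cite{dgs}. It contains the LARCH model \cite{grs}, where $Q(x)=x$, and the quadratic model, where $Q(x)=\sqrt{c^2+x^2}$. For constant $Q$, $\{X_t\}$ is a linear process.

Let $Z$ stand for either $X$ or $r$, and put
$$
F^Z(u):=\P(Z_0\le u),\qquad F^Z_n(u):=\frac1n\sum_{t=1}^n\1(Z_t\le u),\qquad D^Z_n:=\sup_{u\in\R}|F_n^Z(u)-F^Z(u)|.
$$
We say that $\{Z_t\}$ satisfies the {\it empirical CLT} if $\sqrt n(F^Z_n-F^Z)$ converges weakly in $\ell^\infty(\R)$ to a tight centered Gaussian process with covariance $\sum_{k\in\Z}{\rm Cov}(\1(Z_0\le u),\1(Z_k\le u'))$.

Suppose that $b_j=O(j^{-\gamma})$. Section 3 of \cite{dgs} contains two limit theorems with very different demands on $\gamma$. Under an $L^2$ contraction condition, $\gamma>1$ gives the invariance principle for Lipschitz functions of $X_t$ and $r_t$ (\cite{dgs}, Corollary 6). The empirical CLT is obtained for $\gamma>5$, under an $L^1$ contraction condition and bounded marginal densities (\cite{dgs}, Corollary 8). We ask how far the exponent 5 can be lowered, and whether finite variance brings it down to 1.

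The value 5 comes from a criterion of Dedecker and Prieur \cite{dp07}. Dedecker \cite{ded10} proved the empirical CLT when the coefficients $\beta_2(k)$ of \cite{dp07} are $O(k^{-1-\epsilon})$; see also \cite{dmr}, and \cite{bhs} for an approach through $m$-dependent approximation. Combined with the coupling bound of Section 2, Dedecker's theorem asks for $\gamma>3$ in the $L^1$ case and $\gamma>2$ in the $L^2$ case. Wu \cite{wu08} and Phandoidaen and Richter \cite{pr} assume regularity of the one-step conditional distribution, which is not among the hypotheses of \cite{dgs}. Cuny \cite{cuny} uses projective conditions close to ours, but with integral norms in place of the supremum norm.

Obstructions are known from linear processes. The empirical CLT fails for Gaussian long memory moving averages, where $\gamma<1$ (Dehling and Taqqu \cite{dt}). It also fails for moving averages with $\alpha$-stable innovations when $1<\alpha<2$ and $1<\gamma<2/\alpha$ (Surgailis \cite{sur02}). For innovations with $p$ moments, these results point to the threshold $2/\min(p,2)$. We show that for every $p>1$ the threshold for \eqref{model} is strictly larger. Put
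\begin{equation}\label{exps}
q:=\min(p,2),\qquad \rho:=\frac p{p+1}\Big(\gamma-\frac1q\Big),\qquad \gamma_p:=\frac1q+\frac{p+1}{2p},
\end{equation}
so that $\gamma>\gamma_p$ if and only if $\rho>1/2$. Note that $\gamma_1=2$, $\gamma_2=5/4$, and $\gamma_p>1$ for all finite $p$.

The paper is organized as follows. Section 2 states the assumptions and a coupling bound. Section 3 gives the empirical CLT for $\gamma>\gamma_p$ and the bound $D^Z_n=O_{\P}(n^{-\rho}\sqrt{\log n})$ for $1/q<\gamma<\gamma_p$. Section 4 contains the main result, Theorem \ref{lower}: for each $\gamma$ in the latter range there is a model satisfying the same assumptions for which $D_n^X$ and $D_n^r$ are of order $n^{-\rho+o(1)}$ along a subsequence. We do not decide whether the empirical CLT holds at $\gamma=\gamma_p$. The proofs are in Section 5.

\smallskip

{\it Notation.} We write $\F_t:=\sigma(\zeta_s,s\le t)$, $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$ and $|\mu|_p:=\E|\zeta_0|^p$. The value of the constant $C$ may change from line to line.

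\section{Stationary solution and coupling}

Let $p\ge1$. As in (\cite{dgs}, Proposition 1), $K_p$ denotes a constant such that
\begin{equation}\label{rosen}
\Big\|\sum_jY_j\Big\|_p^q\le K_p^{q/p}\sum_j\|Y_j\|_p^q
\end{equation}
for all martingale differences $Y_j$ (for all r.v.'s $Y_j$ if $p=1$). Put $B_p:=(\sum_j|b_j|^q)^{p/q}$.

\medskip

\noi{\bf Assumption A$(p,\gamma)$.} {\it We have $|\mu|_p<\infty$, with $\E\zeta_0=0$ if $p>1$. The function $Q$ has Lipschitz constant $\lip_Q$, and
\begin{equation}\label{contr}
K_p|\mu|_p\lip_Q^pB_p<1.
\end{equation}
The coefficients satisfy $|b_j|\le cj^{-\gamma}$, where $\gamma>1/q$. Both $X_0$ and $r_0$ have bounded densities.}

\medskip

The last requirement refers to the stationary $L^p$-solution of \eqref{model}. By (\cite{dgs}, Theorem 4 and its proof), under \eqref{contr} this solution exists, is unique, and is the $L^p$-limit of solutions started from zero in the remote past. It is therefore a causal Bernoulli shift of $\{\zeta_t\}$, and in particular ergodic. The hypotheses of (\cite{dgs}, Corollary 8) are A$(1,\gamma)$ with $\gamma>5$.

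For a causal Bernoulli shift $\{Z_t\}$, define
$$
\Delta_k:=\sup_{u\in\R}|\P(Z_k\le u|\F_0)-\P(Z_0\le u)|,\qquad k\ge0 .
$$

\begin{prop}\label{coupling}
Assume A$(p,\gamma)$. Let $(r^*_s)_{s\le0}$ be either zero or a copy of $(r_s)_{s\le0}$ independent of $\{\zeta_t\}$. For $t\ge1$ define $X^*_t:=\sum_jb_jr^*_{t-j}$ and $r^*_t:=\zeta_tQ(a+X^*_t)$. Then
\begin{equation}\label{coup}
\|X_k-X_k^*\|_p+\|r_k-r_k^*\|_p\le Ck^{1/q-\gamma},\qquad k\ge1.
\end{equation}
Here $C$ depends only on $p,\gamma$, on upper bounds for $c,|\mu|_p,\lip_Q,\|r_0\|_p$, and on an upper bound smaller than $1$ for the l.h.s.\ of \eqref{contr}. Moreover, $\|\Delta_k\|_2=O(k^{-\rho})$ for $Z=X$ and for $Z=r$.
\end{prop}

For $p>1$, \eqref{coup} sharpens the rate $k^{1-\gamma}$ behind (\cite{dgs}, Proposition 7). The passage from a coupling to $\Delta_k$ is the smoothing argument of Dedecker and Prieur \cite{dp05}.

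\section{Empirical central limit theorem}

The following criterion involves one-dimensional conditional distributions only.

\begin{prop}\label{crit}
Let $\{Z_t\}$ be a causal Bernoulli shift with continuous marginal distribution function, and let $\|\Delta_k\|_2=O(k^{-\varrho})$ for some $\varrho>0$.

\smallskip
\noi(i) If $\varrho>1/2$, then $\{Z_t\}$ satisfies the empirical CLT.

\smallskip
\noi(ii) If $\varrho<1/2$, then $\E D^Z_n=O(n^{-\varrho}\sqrt{\log n})$. If $\varrho=1/2$, then $\E D^Z_n=O(n^{-1/2}\log^{3/2}n)$.
\end{prop}

The proof combines a mixingale decomposition in the manner of McLeish \cite{mcl} with dyadic chaining as in \cite{ded10}. Propositions \ref{coupling} and \ref{crit} immediately give the following result.

\begin{theo}\label{upper}
Assume A$(p,\gamma)$, $p\ge1$, and let $Z=X$ or $Z=r$.

\smallskip
\noi(i) If $\gamma>\gamma_p$, then $\{Z_t\}$ satisfies the empirical CLT.

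\smallskip
\noi(ii) If $\gamma<\gamma_p$, then $\E D^Z_n=O(n^{-\rho}\sqrt{\log n})$. If $\gamma=\gamma_p$, then $\E D^Z_n=O(n^{-1/2}\log^{3/2}n)$.
\end{theo}

\begin{rem}\label{regular}{\rm
Regular models behave better. Suppose in addition that $\inf Q>0$ and that $\zeta_0$ has a density $f$ with $\sup_z|z|f(z)<\infty$. Then $x\mapsto\P(\zeta_0Q(a+x)\le u)$ is Lipschitz uniformly in $u$. For $Z=r$ this gives $\Delta_k\le\min(1,C\,\E[|X_k-X^*_k|\,|\F_0])$, and so $\|\Delta_k\|_2^2\le\E\Delta_k^q=O(k^{1-q\gamma})$. By Proposition \ref{crit}, $\{r_t\}$ satisfies the empirical CLT as soon as $\gamma>2/q$. See \cite{wu08} for results of this type.}
\end{rem}

\section{Counterexample}

In view of Remark \ref{regular}, one may suspect that the factor $p/(p+1)$ in \eqref{exps} is an artifact of smoothing indicators. The next theorem shows that this loss really occurs within the class \eqref{model}.

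\begin{theo}\label{lower}
Let $p\ge1$, $1/q<\gamma<\gamma_p$ and $0<\epsilon_0<1$. There exist a model \eqref{model} with $a=0$ satisfying A$(p,\gamma)$, and integers $T_k\to\infty$, such that for every $\epsilon>0$
\begin{equation}\label{div}
T_k^{\rho+\epsilon}D^X_{T_k}\to\infty\qquad\text{and}\qquad T_k^{\rho+\epsilon}D^r_{T_k}\to\infty\qquad\text{in probability.}
\end{equation}
In particular, neither $\{X_t\}$ nor $\{r_t\}$ satisfies the empirical CLT.

In this model $Q$ is bounded and strictly positive, the $b_j$ are positive and nonincreasing, and the l.h.s.\ of \eqref{contr} is at most $\epsilon_0$. The innovations have a symmetric, bounded and continuous density, and unit variance if $p\ge2$.
\end{theo}

\begin{ex}[Finite variance]{\rm
Take $p=2$ and $1<\gamma<5/4$. The model of Theorem \ref{lower} has standardized innovations and summable coefficients. By (\cite{dgs}, Proposition 5 and Corollary 6), the partial sums of $h(r_t)$ and $h(X_t)$ satisfy the invariance principle with normalization $\sqrt n$ for every Lipschitz $h$. Nevertheless, $D^r_n$ and $D^X_n$ are of order $n^{-(2\gamma-1)/3+o(1)}$ in probability along a subsequence. The exponent $(2\gamma-1)/3$ tends to $1/3$ as $\gamma\downarrow1$.}
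\end{ex}

\begin{rem}{\rm
The example has $\inf Q=0$, and \eqref{div} is detected on intervals shrinking to the origin. We make no claim about $F_n^Z(u)$ at a fixed $u$, or about the critical exponent in the subclass $\inf Q>0$.}
\end{rem}

We first describe the mechanism informally. Lags of order $n$ add to $X_t$ a term $W_t$ of size $\delta\approx n^{1/q-\gamma}$, which is nearly constant over $o(n)$ steps. An innovation of size $L$, which may have probability of order $w=L^{-p}$, magnifies this term to $L\delta$ and throws $X_t$ far to the right. We choose $L$ so that $L\delta=w$. In the far region we let $Q$ have height of order $w$ and oscillate with period $2\pi w$. The returns which follow are then of size $w$ and depend on $W_t/\delta$.

An event of probability $w$ that lands in a window of length $w$ is compatible with a bounded density. Yet the frequency of visits to the window now varies with $W_t$ by an amount of order $w=\delta^{p/(p+1)}\approx n^{-\rho}$. There is one obstacle: the recent returns are much larger than $\delta$ and tend to average the oscillation out. We prevent this by modulating the innovation density at suitable high frequencies, as in a Riesz product.

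The construction is repeated along a sparse sequence of scales, as is customary in counterexamples to the CLT under dependence (see e.g.\ \cite{her}). Fix $p,\gamma,\epsilon_0$ as in Theorem \ref{lower}, and fix $b_1\in(0,1/4]$ with
$$
2K_pb_1^p\Big(\sum_{j\ge1}j^{-q\gamma}\Big)^{p/q}\le\epsilon_0 .
$$
Put $z_*:=3/(2b_1)$. Let $g$ be an even $C^\infty$ probability density supported in $[-1,1]$, with $g\le1$ and $g(0)>0$.

\begin{defn}\label{adm}
A triple $\M=(f,Q,b)$ is called {\em admissible} if

\smallskip
\noi(i) $f$ is an even continuous probability density, $\sup f\le2$ and $\int|z|^pf(z)\d z\le2$;

\smallskip
\noi(ii) $\lip_Q\le1$, $Q(x)=\min(2,\max(1,-x))$ for $x\le1$, and $x^{-p}\le Q(x)\le1$ for $x\ge1$;

\smallskip
\noi(iii) $b_1$ is as above, $b_1/4\ge b_2\ge b_3\ge\dots\ge0$, and $b_j\le b_1j^{-\gamma}$ for all $j$.

\smallskip
\noi An admissible triple is called {\em elementary of order} $N\ge2$ if, in addition,

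\smallskip
\noi(iv) $f$ is $C^\infty$ with compact support, $f(0)f(z_*)>0$, and both inequalities in (i) are strict;

\smallskip
\noi(v) $Q$ is constant near $+\infty$, and $\R$ is a finite union of intervals on each of which $Q$ is the restriction of an entire function;

\smallskip
\noi(vi) $b_N>0=b_{N+1}$.
\end{defn}

We identify $\M$ with the model \eqref{model} in which $a=0$ and $\zeta_0$ has density $f$. We write $\M_n\Rightarrow\M$ if the innovation laws converge weakly and the functions $Q$ and sequences $b$ converge pointwise. This is implied by convergence in the metric
$$
{\rm dist}(\M,\widetilde\M):=\sup_z|f(z)-\tilde f(z)|+\sup_x\frac{|Q(x)-\widetilde Q(x)|}{1+|x|}+\sup_j|b_j-\tilde b_j| .
$$
The admissible triples form a complete metric space, since the moment bound in (i) prevents loss of mass.

\begin{prop}\label{cont}
Every admissible triple satisfies A$(p,\gamma)$, with the l.h.s.\ of \eqref{contr} at most $\epsilon_0$. If admissible triples satisfy $\M_n\Rightarrow\M$, then the finite-dimensional distributions of $\{(X_t,r_t)\}$ converge, and so do the laws of $D_T^X$ and $D_T^r$ for each fixed $T$.
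\end{prop}

The next proposition is one step of the construction.

\begin{prop}\label{step}
Let $\M$ be elementary of order $N$, and let $\epsilon>0$. There exist an integer $T>1/\epsilon$ and an elementary $\widetilde\M$ of order larger than $N$, with the same $b_1,\dots,b_N$, such that ${\rm dist}(\M,\widetilde\M)<\epsilon$ and, under $\widetilde\M$,
\begin{equation}\label{open}
\P(D^Z_T>T^{-\rho-\epsilon})>1-\epsilon\qquad\text{for }Z=X\text{ and }Z=r.
\end{equation}
\end{prop}

\section{Proofs}

\noi{\it Proof of Proposition \ref{coupling}.} Put $e_k:=\|X_k-X^*_k\|_p^q$, $\nu:=q\gamma-1>0$ and $\alpha_j:=(K_p|\mu|_p\lip_Q^p)^{q/p}|b_j|^q$. By \eqref{contr}, $\bar\alpha:=\sum_j\alpha_j<1$. For $p>1$ the r.v.'s $r_s-r^*_s$ are martingale differences, so \eqref{rosen} gives
$$
e_k\le Ck^{-\nu}+\sum_{j=1}^{k-1}\alpha_je_{k-j}.
$$
By induction, $e_k\le C/(1-\bar\alpha)$. Choose $\epsilon\in(0,1)$ with $\bar\alpha(1-\epsilon)^{-\nu}<1$. Since $\sum_{j>\epsilon k}\alpha_j\le Ck^{-\nu}$, we have
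$e_k\le C_1k^{-\nu}+\sum_{j\le\epsilon k}\alpha_je_{k-j}$. A second induction yields $e_k\le C_2k^{-\nu}$ with $C_2:=C_1/(1-\bar\alpha(1-\epsilon)^{-\nu})$. Also $\|r_k-r^*_k\|_p\le\|\zeta_0\|_p\lip_Q\|X_k-X^*_k\|_p$, and \eqref{coup} follows.

Now let $(r^*_s)_{s\le0}$ be the independent copy. Then $Z^*_k$ is distributed as $Z_0$ and is independent of $\F_0$. As $Z_0$ has a bounded density, almost surely
$$
\Delta_k\le Ch+h^{-p}\,\E[|Z_k-Z^*_k|^p|\F_0]\qquad\text{for all }h>0 .
$$
Optimizing over $h$ gives $\Delta_k^{p+1}\le C\,\E[|Z_k-Z^*_k|^p|\F_0]$. Therefore
$\|\Delta_k\|_2\le\|\Delta_k\|_{p+1}\le C\|Z_k-Z_k^*\|_p^{p/(p+1)}\le Ck^{-\rho}$. \hfill$\Box$

\bigskip

\noi{\it Proof of Proposition \ref{crit}.} By the quantile transformation we may assume that $Z_0$ is uniform on $[0,1]$. For an interval $I\subset[0,1]$ and $m\ge0$, put
$$
S_m(I):=\sum_{t=1}^n\P(Z_t\in I|\F_{t-m}),\qquad\nu_n(I):=S_0(I)-n|I| .
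$$
Then $S_m(I)\to n|I|$ in $L^2$ as $m\to\infty$.

Martingale differences $d_i$ with values in $\ell^s$, $s\ge2$, satisfy $\E|\sum d_i|_{\ell^s}^2\le(s-1)\sum\E|d_i|^2_{\ell^s}$; see Pinelis \cite{pin}. In dimension at most $2^l$, $l\ge1$, the choice $s=l+1$ gives $\E|\sum d_i|_{\ell^\infty}^2\le4l\sum\E|d_i|^2_{\ell^\infty}$.

For $0\le m<m'$, the summands of $S_m(I)-S_{m'}(I)$ are martingale differences along each residue class of $t$ modulo $m'$. The square roots of the sizes of these classes add up to at most $\min(n,\sqrt{nm'})$. Hence, for any family ${\cal I}$ of at most $2^l$ intervals,
\begin{equation}\label{block}
\E\max_{I\in{\cal I}}|S_m(I)-S_{m'}(I)|\le C\sqrt l\,\min(n,\sqrt{nm'})\,(m+1)^{-\varrho}.
\end{equation}

(ii) Apply \eqref{block} to the intervals $[0,i/n]$, $1\le i\le n$, and sum over $(m,m')=(0,1),(1,2),(2,4),\dots$. The series $\sum_{j\ge0}\min(n,\sqrt{n2^j})2^{-j\varrho}$ is $O(n^{1-\varrho})$ if $\varrho<1/2$, and $O(\sqrt n\log n)$ if $\varrho=1/2$. By monotonicity, restriction to this grid changes $D_n^Z$ by at most $1/n$. This proves (ii).

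(i) Let $y_t$ be a finite linear combination of centered indicators $\1(Z_t\le u)-u$, and put $P_0y:=\E[y|\F_0]-\E[y|\F_{-1}]$. Then
$\sum_{k\ge m}\|P_0y_k\|_2^2=\|\E[y_m|\F_0]\|_2^2=O(m^{-2\varrho})$.
The Cauchy--Schwarz inequality on dyadic blocks gives $\sum_k\|P_0y_k\|_2<\infty$. This is Hannan's condition, under which the covariance series converges absolutely and $n^{-1/2}\sum_{t\le n}y_t$ is asymptotically normal with variance equal to its sum (\cite{han}, \cite{wu05}). Finite-dimensional convergence follows.

We turn to tightness. Below, $I$ runs over the $2^l$ dyadic intervals of length $2^{-l}$, and $m:=\lceil2^{l/2}\rceil$. Put $M_l:=\max_I|\nu_n(I)|$ and $R_l:=\max_I|S_m(I)-n|I||$. Summing \eqref{block} over $(m,2m),(2m,4m),\dots$ gives $\E R_l\le C\sqrt{nl}\,m^{1/2-\varrho}$.

A Bernoulli r.v.\ $\xi$ satisfies $\E\exp\{\pm\theta(\xi-\E\xi)-\theta^2\E\xi\}\le1$ for $0<\theta\le1$. Apply this conditionally along each residue class modulo $m$, and then use convexity of the exponential to average over the $m$ classes. We get
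$$
\E\exp\big\{m^{-1}\big(\pm\theta(S_0(I)-S_m(I))-\theta^2S_m(I)\big)\big\}\le1 .
$$
By Jensen's inequality, $\E\max_I\{|S_0(I)-S_m(I)|-\theta S_m(I)\}\le m(l+1)/\theta$. Thus
$$
\E M_l\le m(l+1)/\theta+\theta n2^{-l}+2\E R_l .
$$
For $l\le l_n:=\lfloor\frac23\log_2n\rfloor$ we may take $\theta:=2^{3l/4}n^{-1/2}$, which yields
\begin{equation}\label{level}
n^{-1/2}\E M_l\le Cl\big(2^{-l/4}+2^{-l(2\varrho-1)/4}\big).
\end{equation}
Let $u_k:=2^{-k}\lfloor2^ku\rfloor$. For $k<l_n$, the dyadic expansion of $u$ and monotonicity give
$$
\sup_u|\nu_n((u_k,u])|\le2\sum_{l=k+1}^{l_n}M_l+n2^{-l_n}.
$$
The last term is $O(n^{1/3})$, and the r.h.s.\ of \eqref{level} is summable in $l$. Hence $\lim_{k}\limsup_nn^{-1/2}\E\sup_u|\nu_n((u_k,u])|=0$, which proves asymptotic tightness. \hfill$\Box$

\bigskip

\noi{\it Proof of Proposition \ref{cont}.} The bound on the l.h.s.\ of \eqref{contr} follows from the choice of $b_1$. Given $\F_{-1}$, the r.v.'s $r_0$ and $X_1$ have densities bounded by $2/Q(X_0)$ and $2/(b_1Q(X_0))$, respectively. Since $1/Q(x)\le1+|x|^p$ and $\E|X_0|^p<\infty$, their unconditional densities are bounded.

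We have $\|r_0\|_p\le4$, so \eqref{coup} with zero past holds with the same constant for all admissible triples. On a fixed time interval, the solution with zero past is a continuous function of finitely many innovations, and these functions converge locally uniformly when $\M_n\Rightarrow\M$. This gives convergence of the finite-dimensional distributions.

The marginal distribution functions then converge uniformly, the limit being continuous. Finally, $D^Z_T$ is a fixed continuous function of $(F^Z(Z_1),\dots,F^Z(Z_T))$. \hfill$\Box$

\bigskip

The proof of Proposition \ref{step} rests on an explicit perturbation and three lemmas.

\medskip

\noi{\it The perturbation.} Fix an elementary $\M=(f,Q,b)$ of order $N$. From now on $b_j$ denotes the coefficients of $\M$, so that $b_j=0$ for $j>N$. Put $Q_*:=\min Q\in(0,1]$ and $\lambda:=4/(b_NQ_*)$. The perturbation depends on two small constants $\eta\in(0,1/(2N)]$ and $\kappa\in(0,1]$, and on an integer $n\to\infty$. We mostly suppress $n$ in the notation. Let
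$$
(M,\varpi,v):=\begin{cases}\big(n^{1/p}/\log^2n,\ (\log n)/n,\ M\sqrt\varpi\big),&p<2,\\ (0,\,0,\,1),&p\ge2,\end{cases}
$$
and
$$
\beta:=b_1n^{-\gamma},\qquad\delta:=\beta v\sqrt n,\qquad L:=\delta^{-1/(p+1)},\qquad w:=L^{-p}=L\delta,\qquad\Lambda:=\lambda L .
$$
Then $\delta=n^{1/q-\gamma+o(1)}$, $w=n^{-\rho+o(1)}$ and $L=n^{\rho/p+o(1)}$. Since $0<\rho<1/2$,
\begin{equation}\label{orders}
\delta+\beta\Lambda+\varpi=o(w),\qquad\Lambda+M=o(v\sqrt n),\qquad\Lambda=o(M)\ \text{ if }p<2 .
\end{equation}
Define the frequencies
\begin{equation}\label{freq}
\xi_j:=\frac{\Lambda b_1b_{N+1-j}-b_{N+2-j}}w,\qquad1\le j\le N .
\end{equation}
As $\Lambda/w=\lambda/\delta$, each $\xi_j$ is of exact order $1/\delta$.

Let $\chi(x):=\max(0,(x-1)(2-x))$. The triple $\M_n=(f_n,Q_n,b^{(n)})$ is given by
\begin{align*}
f_n(z)&:=c_nf(z)\Big(1+\eta\sum_{j=1}^N\cos\xi_jz\Big)+\eta\,g\Big(\frac{|z|-\Lambda}w\Big)+\varpi\,g(|z|-M),\\
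Q_n(x)&:=\begin{cases}Q(x),&x\le L,\\ w\big(2+\kappa\,\chi(x/(b_1\Lambda))\cos(x/w)\big),&x\ge2L,\end{cases}\\
b^{(n)}_j&:=b_j+\beta\,\1(N<j\le n),
\end{align*}
with $Q_n$ interpolated linearly on $[L,2L]$. The normalizing constant $c_n$ tends to 1 by the Riemann--Lebesgue lemma.

For large $n$ the three terms of $f_n$ have disjoint supports. We call an innovation {\it ordinary} if it lies in the support of $f$, and a positive or negative {\it jump} if it lies within $w$ of $\Lambda$ or $-\Lambda$. Each kind of jump has probability $\eta w$. The third term of $f_n$ serves only to enlarge the contribution of remote lags when $p<2$.

We have $f_n\ge c_nf/2$, $\limsup_n\sup|f_n-f|\le2N\eta$, and $\int|z|^pf_n\to\int|z|^pf+2\eta\lambda^p$. For large $n$ and $x\ge L$, we have $x^{-p}\le w\le Q_n(x)\le1$ and $|Q_n'(x)|\le1/4+o(1)$ a.e. Consequently, for all sufficiently small $\eta$, the triple $\M_n$ is elementary of order $n$ when $n$ is large, and
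\begin{equation}\label{close}
\M_n\Rightarrow\M,\qquad\limsup_n{\rm dist}(\M_n,\M)\le2N\eta .
\end{equation}
Fix such an $\eta$. We write $\P_n,\E_n$ for the stationary model $\M_n$, and $\P,\E$ for $\M$. Put
$$
W_t:=\beta\sum_{j=N+1}^nr_{t-j},\qquad\Theta_n:=W_0/\delta .
$$

\begin{lem}\label{slow}
Under $\P_n$,
\begin{equation}\label{W}
\|\beta r_t\|_2\le C\delta/\sqrt n,\qquad\|W_t\|_2\le C\delta,\qquad\|W_t-W_0\|_2\le C\delta\sqrt{|t|/n}.
\end{equation}
Moreover, $\Theta_n$ converges in law to a nondegenerate normal r.v.\ $\Theta$ whose law does not depend on $\kappa$.
\end{lem}

\noi{\it Proof.} Since $w\Lambda^2=\lambda^2L^{2-p}$, the ratio $\E_n\zeta_0^2/v^2$ has a limit $s^2\in(0,\infty)$. It equals $\int z^2f$ if $p>2$, $\int z^2f+2\eta\lambda^2$ if $p=2$, and $2$ if $p<2$. The $r_t$ are orthogonal and $|r_t|\le2|\zeta_t|$, which gives \eqref{W}.

The r.v.\ $\Theta_n=(v\sqrt n)^{-1}\sum_{j=N+1}^nr_{-j}$ is a sum of martingale differences which are uniformly $o(1)$, by \eqref{orders}. Their conditional variances add up to $(s^2+o(1))\,n^{-1}\sum_{j=N+1}^nQ_n^2(X_{-j})$. Split this sum into blocks of fixed length $K$. By stationarity and Proposition \ref{cont},
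$$
\limsup_n\E_n\Big|\frac1n\sum_{j=N+1}^nQ_n^2(X_{-j})-\E Q^2(X_0)\Big|\le\E\Big|\frac1K\sum_{t=1}^KQ^2(X_t)-\E Q^2(X_0)\Big| .
$$
The r.h.s.\ tends to zero as $K\to\infty$ by the ergodic theorem. The martingale CLT (\cite{hh}, Corollary 3.1) now gives a normal limit with variance $s^2\E Q^2(X_0)>0$. \hfill$\Box$

\bigskip

Fix $Z\in\{r,X\}$. Put $m:=N+2$ if $Z=r$, and $m:=2N+2$ if $Z=X$. For $y\in\R^m$, let $\P_{n,y},\E_{n,y}$ refer to the finite recursion
\begin{equation}\label{rec}
X_i=y_i+\sum_{j=1}^{i-1}b^{(n)}_{i-j}r_j,\qquad r_i=\zeta_iQ_n(X_i),\qquad1\le i\le m,
\end{equation}
with innovation density $f_n$. Let $\E_y$ refer to the same recursion for $\M$. In the stationary model $\M_n$, the conditional law of $(X_{t+i},r_{t+i})_{1\le i\le m}$ given $\F_t$ is that of \eqref{rec} with $y=Y_t$, where
$$
Y_{t,i}:=\sum_{j\ge i}b_j^{(n)}r_{t+i-j},\qquad1\le i\le m .
$$
Under $\M$, the vector $Y_t$ is defined in the same way with $b_j$ in place of $b_j^{(n)}$.

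Let $\psi(x):=\chi(x)\int\cos(b_1xz)g(z)\d z$. This continuous function is positive on $(1,2)$ and zero elsewhere. The next lemma shows that the modulation of $f$ keeps the relevant oscillation from averaging out.

\begin{lem}\label{res}
There exist a finite set ${\cal E}\subset\R$ and a bounded measurable function $G\ge0$ on $\R^m$, both independent of $\kappa$, such that $\E G(Y_0)>0$ and the following holds. If $y^{(n)}\to y$ and $y_1\notin{\cal E}$, then
$$
J_n:=\E_{n,y^{(n)}}\Big[\1(\zeta_1,\dots,\zeta_N\text{ are ordinary})\,\psi(Q(X_{N+1}))\exp\Big(\ii\sum_{j=1}^N\xi_jr_j\Big)\Big]\to G(y).
$$
\end{lem}

\noi{\it Proof.} For ordinary values $z=(z_1,\dots,z_N)$ of the innovations, $X_1,\dots,X_{N+1}$ are uniformly bounded. So for large $n$ they are computed from $Q$ and $b_1,\dots,b_N$ alone. Let $\sigma^{(n)}_j(z)$ and $\sigma_j(z)$ be the values of $Q(X_j)$ obtained from $y^{(n)}$ and from $y$. They depend on $z$ only through $z_1,\dots,z_{j-1}$, and $\sigma_j^{(n)}\to\sigma_j$ uniformly.

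Put $\xi_0:=0$, $\xi_{-l}:=-\xi_l$, $\eta_0:=1$ and $\eta_l:=\eta/2$ for $l\ne0$. Then $1+\eta\sum_j\cos\xi_jz=\sum_{|l|\le N}\eta_le^{-\ii\xi_lz}$. Hence
\begin{equation}\label{expand}
J_n=\sum_{|l_1|,\dots,|l_N|\le N}\eta_{l_1}\cdots\eta_{l_N}\int\Psi(z)\exp\Big(\ii\sum_{j=1}^N\omega_j^{(n)}z_j\Big)\d z+o(1),
\end{equation}
where $\Psi(z):=\psi(\sigma_{N+1}(z))\prod_jf(z_j)\ge0$ and $\omega^{(n)}_j:=\xi_j\sigma_j^{(n)}-\xi_{l_j}$.

By \eqref{freq}, $\xi_l=(\Lambda\alpha_l+\alpha'_l)/w$ with constants $\alpha_l,\alpha_l'$ independent of $n$, and $\alpha_j>0$ for $j\ge1$. Let ${\cal E}$ be the set of points $x$ such that $Q(x)$ is one of the numbers $\alpha_l/\alpha_j$ ($|l|\le N$, $1\le j\le N$) and $Q$ is not constant in any neighbourhood of $x$. By Definition \ref{adm}(v), ${\cal E}$ is finite. For a.e.\ $z$, none of $X_1,\dots,X_N$, computed from $y$, belongs to ${\cal E}$. Indeed, $X_1=y_1$, and for $j\ge2$ the variable $X_j$ is a nonconstant affine function of $z_{j-1}$.

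Fix $l_1,\dots,l_N$. Call the index $j$ {\it resonant} at $z$ if $\alpha_j\sigma_j=\alpha_{l_j}$ and $\alpha'_j\sigma_j=\alpha'_{l_j}$. We claim that for a.e.\ $z$,
\begin{equation}\label{dich}
\omega^{(n)}_j=0\ \text{ for large $n$ if $j$ is resonant},\qquad|\omega_j^{(n)}|\to\infty\ \text{ otherwise}.
\end{equation}
If $\alpha_j\sigma_j\ne\alpha_{l_j}$, this holds because $\Lambda\to\infty$ and $w\to0$. If $\alpha_j\sigma_j=\alpha_{l_j}$, then $Q$ is constant near $X_j$, since $X_j\notin{\cal E}$. In that case $\sigma^{(n)}_j=\sigma_j$ and $\omega_j^{(n)}=(\alpha'_j\sigma_j-\alpha'_{l_j})/w$ for large $n$. This proves \eqref{dich}.

Let $\Omega_0$ be the set of $z$ at which all indices are resonant. For $1\le k\le N$, let $\Omega_k$ be the set at which $k$ is the largest nonresonant index. These sets do not depend on $n$. By dominated convergence, the integral in \eqref{expand} over $\Omega_0$ tends to $\int_{\Omega_0}\Psi$. For the same reason, in the integral over $\Omega_k$ we may delete the terms $j>k$ from the phase at a cost of $o(1)$.

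After this deletion, integrate first in $z_k$. The phase is $\omega^{(n)}_kz_k$ plus terms free of $z_k$, and $\omega_k^{(n)}$ depends only on $z_1,\dots,z_{k-1}$. The amplitude $\1_{\Omega_k}\Psi$ does not depend on $n$. By \eqref{dich}, the Riemann--Lebesgue lemma and dominated convergence in the other variables, the integral over $\Omega_k$ tends to zero. Thus
$$
J_n\to G(y):=\sum_{l_1,\dots,l_N}\eta_{l_1}\cdots\eta_{l_N}\int_{\Omega_0}\Psi(z)\d z,
$$
and this formula defines a bounded measurable function for all $y$.

All terms of $G$ are nonnegative. For $(l_1,\dots,l_N)=(1,\dots,N)$ we have $\Omega_0=\{\sigma_1=\dots=\sigma_N=1\}$. Therefore
$$
\E G(Y_0)\ge(\eta/2)^N\,\E\big[\psi(Q(X_{N+1}))\,\1(Q(X_1)=\dots=Q(X_N)=1)\big].
$$
By Definition \ref{adm}(iv), with positive probability $\zeta_{1-N},\dots,\zeta_{N-1}$ are as close to $0$ as we wish, and $\zeta_N$ is as close to $-z_*$. Then $|X_j|<1$ for $1\le j\le N$, and $X_{N+1}$ is close to $-3/2$. So the last expectation is positive. \hfill$\Box$

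\bigskip

For $u>0$, $x\in[1,3]$ and independent $\zeta_j$ with density $f$, define
$$
H(x):=\P(|U_x|\le u),\qquad U_x:=\begin{cases}x\zeta_1,&Z=r,\\ xb_N\zeta_N+2\sum_{j=1}^{N-1}b_j\zeta_j,&Z=X.\end{cases}
$$
As $f$ is smooth with compact support, $H'$ and $H''$ exist and are bounded uniformly in $u$. The r.v.'s $U_x$ are uniformly bounded, and $\int_0^\infty2u(1-H(x))\d u=\E U_x^2$ has a positive derivative at $x=2$. Hence we can fix $u>0$ with $H'(2)\ne0$. Put
$$
\Pi_n(y):=w^{-1}\P_{n,y}(|Z_m|\le uw).
$$

\begin{lem}\label{window}
(i) There exist a bounded measurable function $A$ on $\R^m$ and a constant $C_0$, both independent of $\kappa$, with the following property. If $y^{(n)}\to y$, $y_1\notin{\cal E}$, and $y_i^{(n)}/\delta\to\theta\in\R$ for all $N<i\le m$, then
$$
\limsup_n\big|\Pi_n(y^{(n)})-A(y)-\kappa\eta H'(2)G(y)\cos(b_1\lambda\theta)\big|\le C_0\kappa^2 .
$$
(ii) The r.v.'s $\Pi_n(Y_0)$, under $\P_n$, are uniformly integrable.
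\end{lem}

\noi{\it Proof.} Let $\ell$ be the index of the last innovation on which $Z_m$ depends: $\ell=N+2$ if $Z=r$, and $\ell=2N+1$ if $Z=X$. Write
$$
Z_m=b_*\zeta_\ell Q_n(X_\ell)+R .
$$
Here $b_*=1$ and $R=0$ if $Z=r$. If $Z=X$, then $b_*=b_1$ and $R$ is a function of $y$ and $\zeta_1,\dots,\zeta_{\ell-1}$. Since $f_n\le2$,
\begin{equation}\label{small}
\P_{n,y}(|Z_m|\le uw\,|\,\zeta_1,\dots,\zeta_{\ell-1})\le\frac{4uw}{b_*Q_*}\qquad\text{on }\{X_\ell\le L\}.
\end{equation}

(ii) In the stationary model, $X_\ell=\sum_{j\le N}b_jr_{\ell-j}+W_\ell$, and $\ell-N\ge1$. If $\zeta_{\ell-N},\dots,\zeta_{\ell-1}$ are ordinary and $|W_\ell|\le1$, then $X_\ell\le C\le L$. An innovation fails to be ordinary with probability $O(w)$. So \eqref{small} gives
$$
\Pi_n(Y_0)\le C+w^{-1}\P_n(|W_\ell|>1|\F_0).
$$
By \eqref{W} and \eqref{orders}, the last term has expectation $O(\delta^2/w)=o(1)$. This proves (ii).

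\smallskip

(i) Outside an event of probability $O(\varpi+w^2)=o(w)$, either $\zeta_1,\dots,\zeta_{\ell-1}$ are all ordinary, or one of them is a jump and the others are ordinary. We compute the contributions of these cases to $\Pi_n(y^{(n)})$.

\smallskip

{\it No jump.} Here $X_\ell$ and $R$ are bounded. The event $|Z_m|\le uw$ confines $\zeta_\ell$ to an interval $I$ with length $2uw/(b_*Q(X_\ell))$ and bounded centre $-R/(b_*Q(X_\ell))$. Integration by parts gives $\int_If(z)\cos(\xi_jz)\d z=O(1/\xi_j)=O(\delta)=o(w)$, uniformly in $I$. Hence, uniformly,
$$
w^{-1}\int_If_n(z)\d z=\frac{2u}{b_*Q(X_\ell)}\,f\Big(\frac R{b_*Q(X_\ell)}\Big)+o(1).
$$
As a function of the ordinary innovations, the r.h.s.\ converges uniformly to a continuous limit. Since $f_n\to f$ weakly, the contribution of this case tends to
$$
A_0(y):=\E_y\Big[\frac{2u}{b_*Q(X_\ell)}\,f\Big(\frac R{b_*Q(X_\ell)}\Big)\Big]\le\frac{4u}{b_*Q_*}.
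$$

{\it One jump, at time $i<\ell$.} The returns $r_j$ with $j<\ell$, $j\ne i$, are bounded because $Q_n\le2$. Also $X_i$ is bounded, so $Q_n(X_i)=Q(X_i)=:V\in[Q_*,2]$. Since $\beta\Lambda\to0$,
\begin{equation}\label{after}
X_{i+j}=\pm b_j\Lambda V+O(1),\qquad1\le j\le\ell-i,
\end{equation}
with the sign of the jump. If the jump is negative, or if $\ell-i>N$, then $X_\ell\le L$. By \eqref{small}, such configurations contribute $O(w)$ to $\Pi_n$.

Let the jump be positive and $\ell-i\le N$. By the choice of $\lambda$, $b_j\Lambda V\ge4L$ for $j\le N$. By Definition \ref{adm}(iii), $b_j\Lambda V\le b_1\Lambda/2$ for $j\ge2$. Thus \eqref{after} yields
\begin{equation}\label{quiet}
Q_n(X_{i+1})=w(2+\kappa\Gamma),\qquad Q_n(X_{i+j})=2w\quad(2\le j\le\ell-i),
\end{equation}
where $\Gamma:=\chi(X_{i+1}/(b_1\Lambda))\cos(X_{i+1}/w)$ is a function of $\zeta_1,\dots,\zeta_i$ and $|\Gamma|\le1/4$.

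If $Z=r$, then $2\le i\le N+1$. For $i\le N$ we have $r_m/w=2\zeta_m$, and each such $i$ contributes $\eta H(2)+o(1)$. For $i=N+1$ we have $r_m/w=(2+\kappa\Gamma)\zeta_m$.

If $Z=X$, then $N+1\le i\le2N$. For $i\ge N+2$ we have $R=b_{m-i}\Lambda V+O(1)\ge2L$. Then $|X_m|\le uw$ is impossible for ordinary $\zeta_\ell$, and the contribution is $O(w)$. For $i=N+1$, relations \eqref{orders} and \eqref{quiet} give
$$
X_m/w=(2+\kappa\Gamma)b_N\zeta_{N+2}+2\sum_{j=2}^Nb_{N+1-j}\zeta_{N+1+j}+o(1).
$$

Recall that $f_n\to f$ weakly and that the law of $U_x$ has no atoms. It follows that, for either choice of $Z$, the contribution of $i=N+1$ is $\eta\,\E'[H(2+\kappa\Gamma)]+o(1)$. Here $\E'$ denotes integration over ordinary $\zeta_1,\dots,\zeta_N$ with density $f_n$, and over $\zeta_{N+1}=\Lambda+wz$ where $z$ has density $g$. By Taylor's formula,
\begin{equation}\label{taylor}
\big|\Pi_n(y^{(n)})-A(y)-\kappa\eta H'(2)\,\E'[\Gamma]\big|\le C_0\kappa^2+o(1),
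\end{equation}
with $A:=A_0+N\eta H(2)$ if $Z=r$, and $A:=A_0+\eta H(2)$ if $Z=X$.

\smallskip

It remains to compute $\E'[\Gamma]$. Now $V=Q(X_{N+1})$, and by \eqref{orders}
$$
X_{N+2}=b_1(\Lambda+wz)V+\sum_{j=1}^Nb_{N+2-j}r_j+o(w).
$$
In particular, $\chi(X_{N+2}/(b_1\Lambda))=\chi(V)+o(1)$. If $\chi(V)\ne0$, then $1<V<2$, and Definition \ref{adm}(ii) forces
$$
V=-X_{N+1}=-y^{(n)}_{N+1}-\sum_{j=1}^Nb_{N+1-j}r_j .
$$
Substitute this in the term $b_1\Lambda V$, and use \eqref{freq} and $\Lambda/w=\lambda/\delta$. We obtain, uniformly,
$$
X_{N+2}/w=-b_1\lambda\theta-\sum_{j=1}^N\xi_jr_j+b_1Vz+o(1).
$$
Since $g$ is even, integration in $z$ gives $\E'[\Gamma]={\rm Re}(e^{\ii b_1\lambda\theta}J_n)+o(1)$. By Lemma \ref{res}, this tends to $G(y)\cos(b_1\lambda\theta)$. Together with \eqref{taylor}, this proves (i). \hfill$\Box$

\bigskip

\noi{\it Proof of Proposition \ref{step}.} Take $\eta$ as above with $2N\eta<\epsilon$. Put
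$$
T:=\lfloor n/\log n\rfloor,\qquad{\cal N}_n:=\frac1{Tw}\sum_{t=1}^T\1(|Z_t|\le uw),
$$
and let $\bar A:=\E A(Y_0)$, $\bar G:=\E G(Y_0)$ and $h:=\eta H'(2)\bar G\ne0$. We claim that
\begin{equation}\label{main}
\limsup_n\E_n\big|{\cal N}_n-\bar A-\kappa h\cos(b_1\lambda\Theta_n)\big|\le C_0\kappa^2 .
\end{equation}

The r.v.\ $\1(|Z_t|\le uw)-w\Pi_n(Y_{t-m})$ is $\F_t$-measurable and has zero conditional mean given $\F_{t-m}$. Its variance is $O(w)$ by Lemma \ref{window}(ii). These r.v.'s are uncorrelated at lags $m$ and more, so
\begin{equation}\label{mart}
\E_n\Big({\cal N}_n-\frac1T\sum_{t=1}^T\Pi_n(Y_{t-m})\Big)^2\le\frac C{Tw}\to0 .
\end{equation}

Fix $K\ge1$. By Proposition \ref{cont} and \eqref{W}, the law of $(Y_1,\dots,Y_K)$ under $\P_n$ converges to its law under $\P$. Also by \eqref{W}, $Y_{t,i}/\delta-\Theta_n\to0$ in probability for $1\le t\le K$ and $N<i\le m$. Under $\P$, the r.v.\ $Y_{t,1}=X_{t+1}$ has a density and so avoids ${\cal E}$ almost surely.

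Any subsequence has a further subsequence along which $Y_1,\dots,Y_K$, $\Theta_n$ and the differences $Y_{t,i}/\delta-\Theta_n$ converge jointly in law. By Skorohod's representation we may take this convergence to be almost sure, and apply Lemma \ref{window}(i) pointwise. With Lemma \ref{window}(ii), this gives
\begin{multline*}
\limsup_n\E_n\Big|\frac1K\sum_{t=1}^K\Pi_n(Y_t)-\bar A-\kappa h\cos(b_1\lambda\Theta_n)\Big|\\
\le C_0\kappa^2+\E\Big|\frac1K\sum_{t=1}^KA(Y_t)-\bar A\Big|+\eta|H'(2)|\,\E\Big|\frac1K\sum_{t=1}^KG(Y_t)-\bar G\Big| .
\end{multline*}
By stationarity, the expectation on the l.h.s.\ is unchanged if the block $1,\dots,K$ is shifted by $s$ and $\Theta_n$ is replaced by $W_s/\delta$. By \eqref{W}, $\|W_s/\delta-\Theta_n\|_2\le C\sqrt{T/n}\to0$ uniformly in $|s|\le T$. Now split the sum in \eqref{mart} into blocks of length $K$; the incomplete block contributes $O(K/T)$ in $L^1$. Let $n\to\infty$ and then $K\to\infty$. The ergodic theorem for $\M$ gives \eqref{main}.

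Suppose that $|{\cal N}_n-\E_n{\cal N}_n|\le\kappa^{3/2}$. Then either the absolute value in \eqref{main} exceeds $\kappa^{3/2}$, or $\cos(b_1\lambda\Theta_n)$ lies in a nonrandom interval of length $4\sqrt\kappa/|h|$. The r.v.\ $\cos(b_1\lambda\Theta)$ has a continuous distribution function, so that of $\cos(b_1\lambda\Theta_n)$ converges to it uniformly. By Markov's inequality,
$$
\limsup_n\P_n\big(|{\cal N}_n-\E_n{\cal N}_n|\le\kappa^{3/2}\big)\le C_0\sqrt\kappa+\sup_{x\in\R}\P\big(|\cos(b_1\lambda\Theta)-x|\le2\sqrt\kappa/|h|\big).
$$
The constants $C_0,h$ and the law of $\Theta$ do not depend on $\kappa$, so the r.h.s.\ tends to zero as $\kappa\to0$. Fix $\kappa$ so that it is smaller than $\epsilon$ for both $Z=r$ and $Z=X$; note that $\M_n$ does not depend on $Z$.

Finally, $2D^Z_T\ge w|{\cal N}_n-\E_n{\cal N}_n|$ and $w=T^{-\rho+o(1)}$. Thus \eqref{open} holds under $\M_n$ for all large $n$. In view of \eqref{close}, we may take $\widetilde\M:=\M_n$ with $n$ large. \hfill$\Box$

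\bigskip

\noi{\it Proof of Theorem \ref{lower}.} We start from the triple $\M^{(0)}$ with $Q=1$ on $[1,\infty)$, $b=(b_1,b_1/4,0,0,\dots)$ and
$$
f(z)=(1-2\epsilon_1)g(z)+\epsilon_1g(z-z_*)+\epsilon_1g(z+z_*),
$$
where $\epsilon_1>0$ is small. It is elementary of order 2; the bound $b_2\le b_12^{-\gamma}$ holds because $\gamma<\gamma_p\le2$.

Let ${\cal O}(T,\epsilon)$ be the set of admissible triples satisfying \eqref{open}. It increases with $\epsilon$, and it is open by Proposition \ref{cont} and the portmanteau theorem. Let ${\cal B}_0$ be the closed unit ball centered at $\M^{(0)}$. By Proposition \ref{step}, we can choose successively integers $T_k>k$, elementary triples $\M^{(k)}$ and closed balls ${\cal B}_k$ centered at $\M^{(k)}$, with radii in $(0,2^{-k}]$, such that
$$
{\cal B}_k\subset{\cal B}_{k-1}\cap{\cal O}(T_k,1/k).
$$
By completeness, $\M^{(k)}$ converges to an admissible triple which lies in every ${\cal O}(T_k,1/k)$. This gives \eqref{div}. Since $\rho<1/2$, it follows that $\sqrt{T_k}D^Z_{T_k}\to\infty$ in probability, which excludes the empirical CLT.

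The limit satisfies A$(p,\gamma)$ and the bound by $\epsilon_0$, by Proposition \ref{cont}. All its coefficients are positive, because each step keeps the positive coefficients already chosen and increases the order. If $p\ge2$, replace $\zeta_t$ by $\zeta_t/\|\zeta_0\|_2$ and $Q$ by $\|\zeta_0\|_2Q$. This changes neither $\{(X_t,r_t)\}$ nor the l.h.s.\ of \eqref{contr}, and makes the variance of the innovations equal to one. \hfill$\Box$

\end{document}
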